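# Triangle-Weighted PageRank under Adversarial False Positives: Sharp Robustness Thresholds for Two Planted Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Niu showed that weighting edges by attribute-matched triangles widens the gap between the average personalized PageRank of a planted cluster and that of the false positives outside it. That theorem assumes two clusters of size $N$, constant edge probabilities and independently drawn false positives. We let an adversary choose the false positives after seeing the graph and the seed.

Fix $x=p_{out}/p_{in}\in(0,1)$ and compare with the unweighted walk on the matched nodes. For two clusters and $Np_{in}^2\ge1$, we prove a sharp threshold at $Np_{in}^2=3\ln N/(2(x-1-\ln x))$. Above it, with high probability, the gap widens by $\Omega(1/N)$ for all seeds in the target cluster and all nonempty sets of false positives at once. Below it, one false positive reverses the inequality for some seed. Against the walk on the whole graph we find a second sharp threshold when $x<3/5$, and show that $3/5$ cannot be increased. For any fixed number of clusters, the first guarantee holds for all but $O(\sqrt N)$ seeds per set of false positives.

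## 1 INTRODUCTION

Attributed community search looks for a well-connected group of nodes that match a query attribute. In a collaboration network, for example, a user may ask for a group working on machine learning. Some researchers outside that group carry the same attribute, and a good ranking should place these *false positives* below the members of the group.

Niu [1, Theorem 7.1] proved that triangle weights help with this task. In a planted partition model, they increase the difference between the average personalized PageRank (PPR) of the target cluster and that of the false positives. The theorem assumes that each outside node is matched by an independent coin flip.

However, attributes need not be independent of the edges. A researcher who often works with the group is more likely to be mislabeled, and an attacker would choose such a researcher on purpose. Attacks by one node are examined experimentally in [1], but the theorem does not cover them.

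Two challenges arise. First, there are exponentially many sets of false positives, and the edge weights depend on the set chosen. Second, a small set receives very little PageRank, so its average is not controlled by the usual additive error bounds.

Our contributions, all for a fixed ratio $p_{out}/p_{in}\in(0,1)$, are as follows.

- For two clusters, we prove that the inequality of [1] holds **simultaneously for every nonempty set of false positives**, with a margin of optimal order, once $Np_{in}^2$ is above an explicit multiple of $\ln N$. The baseline is the unweighted walk on the matched nodes or, if $p_{in}/p_{out}>5/3$, on the whole graph.
- We prove that this multiple is exact. Between $Np_{in}^2=1$ and the threshold, a single false positive reverses the inequality. Thus single node attacks and arbitrary attacks have the same threshold.
- We prove that the ratio $5/3$ cannot be lowered.
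- For any fixed number of clusters, we extend the guarantee against the first baseline to all but $O(\sqrt N)$ seeds per attack.

Section 2 reviews related work, Sections 3 and 4 give the problem and the results, and Section 5 concludes. The proofs are in Section 6.

## 2 RELATED WORK

**PageRank on Block Models.** PPR is a standard tool for local partitioning [3]. Kloumann, Ugander and Kleinberg [4] reduced landing probabilities on a block model to a recurrence on the blocks. Both [1] and this paper use that idea. Chen, Zhang and Rohe [5] proved entrywise error bounds. These analyses do not involve weights that an adversary can influence.

**Motif Weighting.** Triangle weights were developed for clustering in [6][7][8]. Tsourakakis, Pachocki and Mitzenmacher [8] showed that, for constant edge probabilities, a triangle-weighted step is more likely to stay in its planted cluster. The attribute-aware weighting studied here comes from [1], the closest earlier work; see also [2]. The notion of a single node attack also comes from [1].

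**Noisy and Corrupted Data.** Yang and Fountoulakis [9] and Back de Luca, Fountoulakis and Yang [10] analyze reweighted flow diffusion with random attributes or independently flipped labels. Robust block model algorithms [11][12] tolerate corrupted nodes in much sparser graphs, but they are specially designed global estimators. Bojchevski and Günnemann [13] certify PageRank-based predictions on a given graph against edge changes. We know of no earlier guarantee for triangle-weighted PPR that is uniform over attribute assignments.

## 3 PROBLEM DEFINITION

Throughout, $L\ge2$ and $x,\alpha,c\in(0,1)$ are fixed, $N\to\infty$, and $p=p(N)\in(0,1]$. We write
$$d=Np,\qquad \lambda=Np^2,$$
so that $d^2=N\lambda$. "With high probability" (w.h.p.) means with probability $1-o(1)$.

**Definition 3.1.** The random graph $G$ has clusters $C_0,\dots,C_{L-1}$ of $N$ nodes each. Distinct nodes of $C_i$ and $C_j$ are joined independently with probability $pB_{ij}$, where $B_{ii}=1$ and $B_{ij}=x$ for $i\ne j$. Thus $p_{in}=p$ and $p_{out}=xp$. The adjacency matrix is $M$.

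**Definition 3.2.** An *attack* is a nonempty set $S$ of nodes outside $C_0$. It is a *single node attack* if $|S|=1$. The matched nodes are $U=C_0\cup S$. For $u,v\in U$, let $\Lambda_{uv}$ be their number of common neighbors in $U$, and put $\Lambda_{uv}=0$ for all other pairs. The graph $G_{AS}$ has weights
$$M^{AS}_{uv}=M_{uv}\,(1-\alpha+\alpha\Lambda_{uv}).$$
The graph $G_e$ is the unweighted subgraph induced by $U$.

These weights are those of [1, Eq. (5)]. Theorem 7.1 of [1] names $G$ as the baseline, while the recurrence in its proof is that of $G_e$. We treat both.

**Definition 3.3.** Let $H\in\{G,G_e,G_{AS}\}$, abbreviated in indices as $G,e,AS$. Let $P_H$ be its random walk matrix, and let $\mu_k^H$ be the distribution after $k$ steps from a seed $s\in C_0$. The PPR vector is $\pi_H=\sum_{k\ge0}c(1-c)^k\mu_k^H$, and the *gap* is
$$\Gamma_H(s,S)=\frac1N\sum_{u\in C_0}\pi_H(u)-\frac1{|S|}\sum_{v\in S}\pi_H(v).$$

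In this notation, the theorem of [1] says that $\Gamma_{AS}$ exceeds the baseline gap w.h.p. when $L=2$, $p$ is constant and $S$ is random.

## 4 RESULTS ON ROBUSTNESS

Let $I(t)=t\ln(t/x)-t+x$. This function is convex and increasing on $[x,\infty)$, and $I(x)=0$. Put $\tau=1$ for the baseline $G_e$ and $\tau=1/(1+x)$ for the baseline $G$.

**Theorem 4.1.** *Let $L=2$ and $H\in\{G_e,G\}$. If $H=G$, assume $x<3/5$. Let $R\subseteq C_0$ be a nonempty deterministic set of seeds, fix $\zeta\in(0,1)$, and put*
$$\lambda^*=\frac{\ln(|R|\sqrt N)}{I(\tau)}.$$

*(a) If $\lambda\ge(1+\zeta)\lambda^*$, there is a constant $\eta>0$ such that w.h.p.*
$$\Gamma_{AS}(s,S)\ge\Gamma_H(s,S)+\eta/N\quad\text{for every }s\in R\text{ and every attack }S.$$

*(b) If $1\le\lambda\le(1-\zeta)\lambda^*$, then w.h.p. $\Gamma_{AS}(s,S)<\Gamma_H(s,S)$ for some $s\in R$ and some single node attack $S$.*

The hypotheses imply $\tau>x$. The threshold is $\ln N/(2I(\tau))$ for one given seed, and three times that for all seeds at once. The order $1/N$ is optimal, because for $S=C_1$ all gaps lie in $[-1/N,1/N]$.

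The next theorem shows that $3/5$ cannot be increased, and that random attributes need no such restriction. Its part (b) contains the theorem of [1] for either baseline.

**Theorem 4.2.** *Let $L=2$ and $\lambda=\Omega(\ln N)$.*

*(a) If $x>3/5$ and $p\to0$, then w.h.p. every seed $s\in C_0$ admits an attack with $\Gamma_{AS}(s,S)<\Gamma_G(s,S)$.*

*(b) Let $x\in(0,1)$ be arbitrary. Let $S$ contain each node of $C_1$ independently, and independently of $G$, with a fixed probability $p_m\in(0,1]$. Then for some constant $\eta>0$, w.h.p. $\Gamma_{AS}(s,S)\ge\Gamma_H(s,S)+\eta/N$ for both baselines and all $s\in C_0$.*

**Theorem 4.3.** *Let $L\ge2$, fix $\zeta>0$, and let $\lambda\ge(1+\zeta)\,3\ln N/(2I(1))$. There is a constant $\eta>0$ such that w.h.p., for every attack $S$, all but $O(|S|/\sqrt N)$ seeds $s\in C_0$ satisfy $\Gamma_{AS}(s,S)\ge\Gamma_e(s,S)+\eta/N$.*

## 5 CONCLUSION

Above the thresholds of Theorem 4.1, the benefit of triangle weighting does not depend on how the false positives are chosen. Our results concern average scores and assume that all of $C_0$ is matched, as in [1]. We do not treat attacks that change edges or remove attributes from $C_0$. For $L>2$ we leave open whether the exceptional seeds of Theorem 4.3 really occur.

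## 6 PROOFS

Lemma 6.1 lists properties of $G$ that do not mention $S$. Lemmas 6.2 and 6.3 deduce from them estimates for every attack, so no union bound over attacks is needed. Lemmas 6.4 and 6.5 compare the limiting chains.

Let $\mathcal N(u)$ be the neighborhood of $u$ in $G$. Put $\mathcal N_j(u)=\mathcal N(u)\cap C_j$ and $\Lambda^0_{uv}=|\mathcal N_0(u)\cap\mathcal N_0(v)|$. Let $E(Y,Y')=\sum_{u\in Y,v\in Y'}M_{uv}$, and let $\bar M_{uv}=pB_{ij}$ for $u\in C_i$, $v\in C_j$.

Put $\varepsilon=\lambda^{-1/4}$. An edge $zu$ with $z\in C_0$ and $u\in C_j$ is *heavy* if $\Lambda^0_{zu}>(B_{0j}+\varepsilon)\lambda$.

### 6.1 Estimates for All Attacks

**Lemma 6.1.** *If $\lambda=\Omega(\ln N)$, there is a constant $K$ such that w.h.p. the following hold.*

*(i) $|\mathcal N_j(u)|=(1+o(\varepsilon))B_{ij}d$, uniformly over $i,j$ and $u\in C_i$.*

*(ii) Any two distinct nodes have at most $K\lambda$ common neighbors.*

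*(iii) $\|M-\bar M\|\le K\sqrt d$.*

*(iv) For all $u,v$, possibly equal, the principal submatrix of $M-\bar M$ on $(\mathcal N(u)\cup\mathcal N(v))\setminus\{u,v\}$ has norm at most $K\sqrt\lambda$.*

*(v) For all $u\ne v$, at most $2\varepsilon\lambda$ nodes $z\in\mathcal N_0(u)\cap\mathcal N_0(v)$ have $zu$ or $zv$ heavy.*

*Proof.* Chernoff and union bounds give (i) and (ii), since $\sqrt{\ln N/d}=o(\varepsilon)$.

We use Theorem 5.2 of Lei and Rinaldo [14]. It concerns a graph on $n$ nodes with independent edges, each of probability at most $D/n$, where $D\ge c_0\ln n$. For every $r>0$, the adjacency matrix is within $C(r,c_0)\sqrt D$ of its mean in operator norm with probability at least $1-n^{-r}$. The diagonal of $\bar M$ changes norms by at most $1$, so (iii) follows.

For (iv), condition on edges at $u$ and $v$ that satisfy (i). The set in question has $n=\Theta(d)$ nodes, and its edges are still independent. Apply the theorem with $D=\Theta(\lambda)$ and $r=5$. The failure probability is $O(d^{-5})=O(N^{-5/2})$, which allows a union bound over pairs.

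For (v), condition on edges at $u\in C_j$ and $v$ that satisfy (i) and (ii). Take $Y\subseteq\mathcal N_0(u)\cap\mathcal N_0(v)$ of size $\lceil\varepsilon\lambda\rceil$. If every edge from $Y$ to $u$ is heavy, then
$$E(Y,\mathcal N_0(u)\setminus\{v\})>\big((B_{0j}+\varepsilon)\lambda-1\big)|Y|.$$
The left side is a sum of independent variables in $[0,2]$ with total mean at most $(B_{0j}+o(\varepsilon))\lambda|Y|$. The event therefore has probability $\exp(-\Omega(\varepsilon^3\lambda^2))=\exp(-\Omega(\lambda^{5/4}))$. There are at most $2^{K\lambda}$ sets $Y$ and $(LN)^2$ ordered pairs, so a union bound finishes the proof. □

For the rest of this subsection we assume (i)–(v). All estimates are uniform in $s$ and $S$. Put $U_j=U\cap C_j$ and
$$\beta=\frac{|S|}N,\qquad m=\frac{|\mathcal N(s)\cap S|}d,\qquad\theta_j=\frac{|U_j|}N,\qquad\theta^u_j=\frac{|\mathcal N(u)\cap U_j|}{B_{ij}d}\quad(u\in C_i).$$
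Thus $\theta$ describes the attack globally, and $\theta^u$ describes it near $u$. Let $X$ be the set of nodes $u$ with $|\theta_j^u-\theta_j|>\varepsilon$ for some $j\ge1$.

Define $L\times L$ stochastic matrices by normalizing the rows in
$$Q^e_{ij}(\theta)\propto B_{ij}\theta_j,\qquad Q^{AS}_{ij}(\theta)\propto B_{ij}\theta_jW_{ij}(\theta),\qquad W_{ij}(\theta)=\sum_lB_{il}\theta_lB_{lj}.$$
They are uniformly continuous on $\{\theta\in[0,2]^L:\theta_0\ge1/2\}$. Let $\chi_0$ be the unit row vector of state $0$, and put $\rho=(1-x)/(1+x)$.

**Lemma 6.2.**

*(a) $|X|=O(\beta\sqrt N)=o(\beta d)$.*

*(b) In all three graphs, every transition probability is $O(1/d)$. In $G_{AS}$, each node of $C_0$ has weighted degree at least $(1-o(1))\alpha\lambda d$, and each transition from $U$ to a node outside $U$ has probability $o(1/d)$.*

*(c) In all three graphs, $\mu_k^H(S)=O(\beta)$ uniformly over $k\ge2$.*

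*(d) For fixed $k\ge1$ and $H\in\{G_e,G_{AS}\}$,*
$$\big(\mu^H_k(U_j)\big)_j=\chi_0\,Q^H(\theta^s)\,Q^H(\theta)^{k-1}+o(1).$$

*(e) For $L=2$ and fixed $k$, $\mu_k^G(C_1)=(1-\rho^k)/2+o(1)$. If $k\ge2$, then also $\mu_k^G(S)=\beta\mu_k^G(C_1)+o(1)$.*

*Proof.* (a) The entry of $(M-\bar M)\mathbf 1_{U_j}$ at $u\in C_i$ is $B_{ij}d(\theta_j^u-\theta_j)$. Hence (iii) gives $|X|(xd\varepsilon)^2\le K^2d|S|$.

(b) For $u\in U_i$, property (iv) gives
$$\sum_{v\in\mathcal N(u)\cap U_j}\Lambda_{uv}=\sum_lE\big(\mathcal N(u)\cap U_j,\mathcal N(u)\cap U_l\big)=\lambda d\big(B_{ij}\theta_j^uW_{ij}(\theta^u)+o(1)\big).\tag{1}$$
The term $j=l=0$ shows that $u$ has weighted degree at least $(B_{i0}^2-o(1))\alpha\lambda d$. Every weight is $O(\lambda)$ by (ii), and every edge at an unmatched node has weight $1-\alpha$. All degrees in $G$ and $G_e$ are $\Theta(d)$. These facts give (b).

(c) By (ii), two distinct nodes are joined by $O(\lambda)$ walks of length two. Any two nodes, equal or not, are then joined by $O(\lambda d)$ walks of length three. By (b), $P_H^2(s,v)=O(1/N)$ for $v\ne s$, and every entry of $P_H^3$ is $O(1/N)$. Entries of higher powers are averages of entries of $P_H^3$.

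(d) For $u\in U_i$ we have $P_H(u,U_j)=Q^H_{ij}(\theta^u)+o(1)$. For $G_e$ this is the definition. For $G_{AS}$ it follows from (1), since the terms $1-\alpha$ total $O(d)=o(\lambda d)$. By (a) and (b), $\mu_k^H(X)=O(|X|/d)=o(1)$ for $k\ge1$. The mass outside $U$ is also $o(1)$ for fixed $k$. Outside $X$ we have $\theta^u=\theta+o(1)$, so the claim follows by induction.

(e) Each step in $G$ changes cluster with probability $x/(1+x)+o(1)$, which gives the first claim. For $u\notin X$ we have $P_G(u,S)=\beta P_G(u,C_1)+o(1)$. As in (d), $\mu^G_{k-1}(X)=o(1)$ for $k\ge2$, which gives the second. □

The gap divides the mass of $S$ by $\beta$, so small attacks require errors of size $o(\beta)$.

**Lemma 6.3.** *Suppose $\beta\to0$ and $m=O(\beta)$, and fix $k\ge2$. Let $T_kd^k$ be the number of $k$-step walks from $s$ to $S$ whose interior nodes lie in $C_0$. Then*
$$\mu_k^{AS}(S)\le xT_k+o(\beta),\qquad\mu_k^H(S)\ge\tau^kT_k-o(\beta),$$
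*where $H=G_e$, or $H=G$ and $L=2$. Moreover, $T_k=(x+o(1))\beta$ if $k\ge3$.*

*Proof.* For each fixed $l\ge1$, there are $O(\beta d^l)$ walks of length $l$ from $s$ to $S$. For $l=1$ this is the hypothesis, and for $l\ge2$ it follows from Lemma 6.2(c) applied to $G$. A node outside $X$ has at most $\psi d$ neighbors in $S$, where $\psi=\beta+L\varepsilon\to0$.

Consider walks $s=u_0,\dots,u_k\in S$. We discard five families in turn. Each has $o(\beta d^k)$ members, and hence probability $o(\beta)$ in each graph by Lemma 6.2(b).

1. *An interior node lies in $X$.* There are $O(|X|d^{k-1})=o(\beta d^k)$ such walks. For every other walk, the last step has at most $\psi d$ choices.

2. *An interior node $u_i$ lies in $S$.* There are $O(\beta d^i\cdot d^{k-i-1}\cdot\psi d)$ such walks.

3. *Some $u_i$ equals $u_{i+2}$.* This forces $k\ge3$. Deleting the two steps shows that there are $O(d\cdot\beta d^{k-2})$ such walks.

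4. *The interior lies in $C_0$ and some edge is heavy.* That edge belongs to a segment $u_i,u_{i+1},u_{i+2}$ with distinct ends. Choose $u_1,\dots,u_i$ forwards from $s$, choose $u_k,\dots,u_{i+2}$ backwards from $S$, and apply (v) to $u_{i+1}$. This gives $O(d^i\cdot|S|d^{k-i-2}\cdot\varepsilon\lambda)=O(\varepsilon\beta d^k)$ walks.

5. *Some pair $u_i,u_{i+1}$ has more than $\sqrt\psi\,\lambda$ common neighbors in $S$.* We count walks together with a common neighbor $z\in S$ of that pair.

   If $i\le k-2$, choose the walk $u_0,\dots,u_i,z$, then $u_{i+1}\in\mathcal N(u_i)\cap\mathcal N(z)$, and then the remaining steps. The count is $O(\beta d^{i+1}\cdot\lambda\cdot d^{k-i-2}\cdot\psi d)=O(\psi\lambda\beta d^k)$.

   If $i=k-1$, put $Y=\mathcal N(u_{k-1})\cap S$. By (iv), the number of pairs $(u_k,z)$ is $E(Y,Y)\le(p|Y|+K\sqrt\lambda)|Y|=O(\psi\lambda|Y|)$. Summing over the first $k-1$ steps again gives $O(\psi\lambda\beta d^k)$.

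   Dividing by $\sqrt\psi\,\lambda$ shows that this family has $O(\sqrt\psi\,\beta d^k)$ members.

In $G_{AS}$, a walk through an unmatched node has probability $o(d^{-k})$, so such walks contribute $o(\beta)$. Every other surviving walk has its interior in $C_0$. Its first $k-1$ edges have weight at most $(1+o(1))\alpha\lambda$, and its last edge has weight at most $(x+o(1))\alpha\lambda$. By Lemma 6.2(b), its probability is at most $(x+o(1))d^{-k}$. This proves the first inequality.

In the baseline, $s$ and all nodes of $C_0\setminus X$ have degree $(1+o(1))d/\tau$. Together with item 1, this proves the second inequality.

Finally, let $u\in C_0$ and $v\in S$. By (i) and (iv), $E(\mathcal N_0(u),\mathcal N_0(v))=(x+o(1))\lambda d$; removing $u$ from $\mathcal N_0(v)$ changes this count by only $O(d)$. There are $(1+o(1))d^{k-3}$ walks of length $k-3$ from $s$ inside $C_0$. Hence $T_k=(x+o(1))|S|\lambda/d^2=(x+o(1))\beta$ for $k\ge3$. □

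### 6.2 Two Clusters

For $L=2$, write $\sigma=\theta_1^s=m/x$. An adversary can make $\sigma$ very different from $\beta$, so the first step needs its own parameter. Let $z_k^H$ be the mass of state $1$ in $\chi_0Q^H(1,\sigma)Q^H(1,\beta)^{k-1}$. In particular,
$$z_1^e=\frac{x\sigma}{1+x\sigma},\qquad z_1^{AS}=\frac{x^2\sigma(1+\sigma)}{A(\sigma)},\qquad\text{where }A(\sigma)=1+2x^2\sigma+x^2\sigma^2.$$
Direct calculation gives
$$z_1^e-z_1^{AS}=\frac{x\sigma(1-x)(1-x\sigma)}{(1+x\sigma)A(\sigma)},\tag{2}$$
$$\frac{x\sigma}{1+x}-z_1^{AS}=\frac{x\sigma}{(1+x)A(\sigma)}\left[\Big(x\sigma-\frac{1-x}2\Big)^2+\frac{(1+x)(3-5x)}4\right].\tag{3}$$
Note that $\mu_1^G(S)=x\sigma/(1+x)+o(1)$, so (3) is the source of the constant $3/5$.

**Lemma 6.4.** *Let $\sigma\in[0,1]$ and $\beta\in(0,1]$.*

*(a) $z_k^{AS}\le z_k^e$ for all $k\ge1$, with strict inequality for $k=2$.*

*(b) $y_k:=1-(1+1/\beta)z_k^{AS}$ satisfies $y_k>\rho^k$ for all $k\ge2$.*

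*Proof.* Put $A=A(\beta)$ and $A'=x^2+2x^2\beta+\beta^2$. Then $z_{k+1}^H=F_H(z_k^H)$, where
$$F_e(z)=(1-z)\frac{x\beta}{1+x\beta}+z\frac\beta{x+\beta},\qquad F_{AS}(z)=(1-z)\frac{x^2\beta(1+\beta)}A+z\frac{\beta(x^2+\beta)}{A'}.$$
The map $F_e$ is increasing. The odds $z_1^{AS}/(1-z_1^{AS})=x^2\sigma(1+\sigma)/(1+x^2\sigma)$ increase with $\sigma$. So both $z_1^{AS}$ and $F_{AS}(0)$ are at most $z_*=2x^2/(1+3x^2)$.

(a) Subtracting the two maps gives
$$F_e(z)-F_{AS}(z)=x\beta(1-x)\left[\frac{1-z}A\cdot\frac{1-x\beta}{1+x\beta}-\frac z{A'}\cdot\frac{\beta-x}{\beta+x}\right].$$
If $\beta\le x$, this is positive on $[0,1)$.

If $\beta>x$, use $\frac{\beta-x}{\beta+x}\le\rho\le\frac{1-x\beta}{1+x\beta}$. The difference is then positive on $[0,z^\circ)$, where $z^\circ=A'/(A+A')$. We have $z_*<z^\circ$, because
$$(1+x^2)A'-2x^2A=(1-x^2)(\beta^2-x^2+2x^2\beta+2x^2\beta^2)>0.$$
Also $F_{AS}(z^\circ)=(x^2\beta^2+2x^2\beta+\beta^2)/(A+A')\le z^\circ$. So the affine map $F_{AS}$ preserves $[0,z^\circ]$, and every $z_k^{AS}$ lies in that interval.

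In both cases $F_{AS}(z_k^{AS})\le F_e(z_k^{AS})$, strictly for $k=1$. Induction from (2) proves (a).

(b) The recurrence gives
$$y_{k+1}=(1-x^2)\left[\frac{1-z_k^{AS}}A-\frac{\beta z_k^{AS}}{A'}\right].$$
Using $z_1^{AS}\le z_*$, $A\le1+3x^2<(1+x)^2$ and $A'\ge2x(1+x)\beta$, we get
$$y_2\ge(1-x^2)\left[\frac{1+x^2}{(1+3x^2)^2}-\frac x{(1+x)(1+3x^2)}\right]=\frac{(1-x)^2(1+x+2x^2)}{(1+3x^2)^2}>\rho^2.$$
Now view $y_{k+1}$ as an affine function of $y_k$. Its value at $1$ is $(1-x^2)/A>\rho$. Its value at $0$ is $\frac{1-x^2}{1+\beta}(1/A-\beta^2/A')$, which is nonnegative since $A'\ge\beta^2A$. Hence $y_{k+1}\ge\rho y_k$ whenever $y_k\in[0,1]$, and (b) follows by induction. □

**Proof of Theorem 4.1(a).** Choose a constant $t\in(x,\tau)$ with $(1+\zeta)I(t)>I(\tau)$. We first show that w.h.p., for all $s\in R$ and $v\notin C_0$,
$$\Lambda^0_{sv}\le2\lambda,\qquad\text{and}\qquad\Lambda^0_{sv}\le t\lambda\ \text{ if }sv\text{ is an edge}.\tag{4}$$
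The variable $\Lambda^0_{sv}$ is binomial with mean at most $x\lambda$, and it is independent of $M_{sv}$. By Chernoff's bound, the expected number of violations is
$$O\big(|R|N\exp(-\lambda I(2))+|R|\sqrt{N\lambda}\,\exp(-\lambda I(t))\big).$$
This is $o(1)$, since convexity gives $I(2)\ge I(2\tau-x)\ge2I(\tau)$.

The rest of the argument is deterministic. Put $g_k^H=\mu_k^H(C_0)-\mu_k^H(S)/\beta$, so that
$$N(\Gamma_{AS}-\Gamma_H)=\sum_{k\ge1}c(1-c)^k\,(g_k^{AS}-g_k^H).\tag{5}$$
By Lemma 6.2(c), the differences with $k\ge2$ are uniformly bounded. We may therefore take lower limits term by term.

Suppose that no $\eta$ works. Then there is a sequence of graphs satisfying (i)–(v) and (4), with seeds in $R$ and attacks, along which $N\to\infty$ and (5) has upper limit at most $0$. Pass to a subsequence on which $\theta$ and $\theta^s$ converge and $m/\beta$ converges in $[0,\infty]$. We show in each of three cases that (5) has a positive lower limit.

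*Case 1: $\beta$ has a positive limit.* Write $\beta,\sigma$ for the limits and use Lemma 6.2(d,e).

For $H=G_e$, the $k$-th difference tends to $(1+1/\beta)(z_k^e-z_k^{AS})$, and Lemma 6.4(a) applies.

For $H=G$ and $k\ge2$, it tends to $y_k-\rho^k>0$. For $H=G$ and $k=1$, it tends to
$$\Big(\frac x{1+x}-z_1^{AS}\Big)+\frac1\beta\Big(\frac{x\sigma}{1+x}-z_1^{AS}\Big),$$
which is nonnegative by (3).

*The first step.* For the other two cases we need a constant $\eta'>0$ such that, along the subsequence,
$$\mu_1^H(S)-\mu_1^{AS}(S)\ge\eta'm\quad\text{for large }N.\tag{6}$$
If $m$ has a positive limit, this follows from (2) or (3). If $m\to0$, put $Z=\mathcal N(s)\cap S$. By (4) and (iv),
$$\sum_{v\in Z}\Lambda_{sv}\le t\lambda|Z|+E(Z,Z)\le(t\lambda+m\lambda+K\sqrt\lambda)|Z|.$$
Lemma 6.2(b) then gives $\mu_1^{AS}(S)\le(t+o(1))m$, whereas $\mu_1^H(S)=(\tau+o(1))m$. This proves (6).

*Case 2: $\beta\to0$ and $m/\beta\to\infty$.* By (6), $g_1^{AS}-g_1^H\ge\eta'm/\beta-1\to\infty$. The rest of (5) is bounded.

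*Case 3: $\beta\to0$ and $m=O(\beta)$.* Lemma 6.2(d) gives $\mu_k^{AS}(C_0)\to1$ for each $k$. With (6), this gives $g_1^{AS}-g_1^H\ge-o(1)$. For $k\ge2$, Lemma 6.3 gives
$$g_k^{AS}-g_k^H\ge1-\mu_k^H(C_0)-(x-\tau^k)\,T_k/\beta-o(1).$$

For $H=G_e$, the right side is at least $(1-x)T_k/\beta-o(1)$. This has a nonnegative lower limit for $k=2$, and tends to $x(1-x)>0$ for $k\ge3$.

For $H=G$, Lemma 6.2(e) gives $1-\mu_k^G(C_0)\ge(1-\rho^2)/2-o(1)=2x\tau^2-o(1)$. The inequality $x<\tau$ is equivalent to $x-\tau^2<x\tau^2$, and (4) gives $T_2\le2\beta$. So the lower limit is nonnegative for $k=2$. For $k\ge3$ it is at least $2x\tau^2-x^2$, which is positive because $x<\tau$ and $2\tau>1$.

Each case contradicts the choice of the sequence. □

**Proof of Theorem 4.1(b).** Here $1\le\lambda=O(\ln N)$, so $d\ge\sqrt N$ and $p=N^{-1/2+o(1)}$. Chernoff and union bounds show that w.h.p.:

- $|\mathcal N_j(u)|=(1+o(1))B_{ij}d$ for all $i,j$ and $u\in C_i$;
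- any two distinct nodes have $O(\ln N)$ common neighbors;
- $E(\mathcal N_0(s),\mathcal N_0(s))=(1+o(1))\lambda d$ for all $s\in C_0$.

Choose a constant $t>\tau$ with $(1-\zeta)I(t)\le(1-\zeta/2)I(\tau)$. Put
$$h=\lceil t(\lambda+2/\alpha)\rceil,\qquad r=xp\exp(-\lambda I(t)).$$
Then $N|R|r\ge xN^{\zeta/4}$, and in particular $r\ge N^{-2}$ for large $N$.

We look for an edge $sv$ with $s\in R$, $v\in C_1$ and $\Lambda^0_{sv}\ge h$. Condition on a graph inside $C_0$ that satisfies the three estimates. For a fixed $v\in C_1$, let $Y$ be the number of suitable $s$.

By Stirling's formula,
$$\Pr\big(\mathrm{Bin}((1+o(1))d,xp)=h\big)=\exp(-\lambda I(t)+o(\ln N)).$$
Hence $\mathbb EY\ge|R|rN^{-o(1)}$. The exponential moment bound with parameter $\ln(t/x)$ shows that such a binomial variable is at least $h-10$ with probability at most $\exp(-\lambda I(t)+o(\ln N))$.

For $s\ne s'$, put $J=\mathcal N_0(s)\cap\mathcal N_0(s')$. The node $v$ has ten or more neighbors in $J$ with probability at most $(p|J|)^{10}\le N^{-4}\le r^2$. Suppose it has fewer, and that both $s$ and $s'$ are suitable. Then $v$ is adjacent to both, and it has at least $h-10$ neighbors in each of
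$$\mathcal N_0(s)\setminus(J\cup\{s'\})\quad\text{and}\quad\mathcal N_0(s')\setminus(J\cup\{s\}).$$
These four events involve disjoint sets of edges. So both seeds are suitable with probability at most $r^2N^{o(1)}$, and $\mathbb EY^2\le\mathbb EY+N^{o(1)}(\mathbb EY)^2$. By Cauchy–Schwarz,
$$\Pr(Y>0)\ge N^{-o(1)}\min(1,|R|r)=\omega(1/N).$$
The $N$ nodes $v$ are conditionally independent, so w.h.p. a suitable edge $sv$ exists.

Take $S=\{v\}$. The edge $sv$ has weight at least $t(\alpha\lambda+2)$. The weighted degree of $s$ is
$$(1-\alpha)|\mathcal N(s)|+\alpha\big(E(\mathcal N_0(s),\mathcal N_0(s))+2\Lambda^0_{sv}\big)\le(1+o(1))(\alpha\lambda+2)d.$$
Thus $\pi_{AS}(v)\ge c(1-c)(t-o(1))/d$.

In the baseline, $\mu_1^H(v)=(\tau+o(1))/d$. The walk count of Lemma 6.2(c), with $O(\ln N)$ in place of $K\lambda$, gives $\mu_k^H(v)=O(\ln N/d^2)=o(1/d)$ uniformly over $k\ge2$. Averages over $C_0$ lie in $[0,1/N]$, and $1/N=o(1/d)$. Therefore
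$$\Gamma_{AS}-\Gamma_H\le-c(1-c)(t-\tau-o(1))/d<0.\qquad\square$$

**Proof of Theorem 4.2.** Assume (i)–(v).

(a) Given $s$, choose $S\subseteq\mathcal N_1(s)$ with $\lfloor(1-x)d/2\rfloor$ nodes. This is possible because $(1-x)/2<x$. Then $x\sigma\to(1-x)/2$, and (3) shows that $\mu_1^{AS}(S)-\mu_1^G(S)$ tends to a positive constant. Since $\beta\le p\to0$, the first term of (5) tends to $-\infty$. The rest is bounded.

(b) By Chernoff's bound, w.h.p. $\beta$ and $\sigma$ both equal $p_m+o(1)$ for all seeds. So only Case 1 above occurs. That case does not use (4), and it uses $x<3/5$ only for $H=G$ and $k=1$. When $\sigma=\beta$, the limit of that difference is $(1-x^2)/A(\beta)-\rho$, which is positive for every $x\in(0,1)$. □

### 6.3 More Clusters

**Lemma 6.5.** *Let $\theta_0=1$, and let $\theta_1,\dots,\theta_{L-1}\in[0,1]$ be not all zero. Put $\nu^H=\sum_{k\ge0}c(1-c)^k\chi_0Q^H(\theta)^k$. Then $\nu_0^{AS}>\nu_0^e$.*

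*Proof.* Delete the states with $\theta_j=0$, which are never entered. Put $\gamma=1-c$, $\delta=1-x$, $\Theta_1=\sum_i\theta_i$, $\Theta_2=\sum_i\theta_i^2$ and $D_i=x\Theta_1+\delta\theta_i$. Then
$$Q^e_{ij}=\frac{B_{ij}\theta_j}{D_i},\qquad W_{ij}=x^2\Theta_1+x\delta(\theta_i+\theta_j)+\delta^2\theta_i\mathbf 1_{i=j},\qquad Q_{ij}^{AS}=Q^e_{ij}\frac{W_{ij}}{\bar W_i},$$
where
$$\bar W_i=\sum_jQ^e_{ij}W_{ij}=x^2\Theta_1+x\delta\theta_i+\frac{\delta\big(x^2\Theta_2+(1-x^2)\theta_i^2\big)}{D_i}.$$

Let $n_i=\nu_i^{AS}/(D_i\bar W_i)$ and $f_i=n_i/\theta_i$. Since $B$ and $W$ are symmetric, the equation $\nu^{AS}=c\chi_0+\gamma\nu^{AS}Q^{AS}$ gives $f_j=\gamma(Q^{AS}f)_j$ for $j\ne0$. So $f$ attains its maximum only at $0$, and $0\le n_j<n_0$ for $j\ne0$.

Let $\xi=\nu^{AS}(Q^{AS}-Q^e)$. For a number $\kappa$ that does not depend on $j$,
$$\frac{\xi_j}{\theta_j}=\sum_in_iB_{ij}(W_{ij}-\bar W_i)=\kappa+x^2\delta\theta_j\sum_in_i+\delta n_j\varphi_j,$$
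where
$$\varphi_j=x\delta\theta_j+W_{jj}-\bar W_j=\frac{x\delta\big((1+x)\Theta_1\theta_j-x\Theta_2\big)}{x\Theta_1+\delta\theta_j}.$$
With $\Theta_1,\Theta_2$ held fixed, this expression increases with $\theta_j$ and is positive at $\theta_j=1$. Hence $\xi_j/\theta_j<\xi_0$ for all $j\ne0$.

The vector $\Delta=\nu^{AS}-\nu^e$ satisfies $\Delta=\gamma\Delta Q^e+\gamma\xi$. In coordinates,
$$\Delta_j\Big(\frac1{\theta_j}-\frac{\gamma\delta}{D_j}\Big)=\gamma x\sum_i\frac{\Delta_i}{D_i}+\gamma\frac{\xi_j}{\theta_j}.$$
The factor in parentheses is positive, and the right side is strictly largest at $j=0$. If $\Delta_0\le0$, then $\Delta_j<0$ for every $j\ne0$. This contradicts $\sum_j\Delta_j=0$. □

**Proof of Theorem 4.3.** The proof of (4) applies to every fixed $L$, with $R=C_0$ and $\tau=1$. Given $S$, exclude the seeds in $X$. By Lemma 6.2(a), there are $O(|S|/\sqrt N)$ of them. Every other seed has $\theta^s=\theta+o(1)$ and $m\le\beta+L\varepsilon$.

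Apply the subsequence argument of Theorem 4.1(a) to these seeds, with $H=G_e$. In Case 1, Lemma 6.2(d) shows that (5) tends to $(1+1/\beta)(\nu_0^{AS}-\nu_0^e)$, which is positive by Lemma 6.5. In Cases 2 and 3 we have $m\to0$. The proof of (6) for $m\to0$ does not use $L=2$, and neither do the arguments for these two cases when $H=G_e$. So (5) has a positive lower limit in every case. □
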